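\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\grad}{\mathrm{grad}}
\newcommand{\dgrad}{\overline{\mathrm{grad}}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}

\title{Sharp time step conditions for the convergence of discrete Riemannian gradient schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Celledoni, Eidnes, Owren and Ringholm proved that a discrete Riemannian gradient scheme accumulates only at stationary points if its time steps stay between two positive constants. We replace this assumption by a necessary and sufficient condition, which admits both vanishing and unbounded steps. We then consider subanalytic energies with $\nu$-H\"older gradient and determine the exact range of steps $\tau_k=(k+1)^\alpha$ that guarantees convergence to a single stationary point. It is $-1\le\alpha<\nu$ for the average vector field scheme and $-1\le\alpha\le\nu-1$ for the Itoh--Abe scheme. In particular, with a constant step the first scheme converges for every coercive subanalytic $C^1$ energy, while the second can circle forever on a convex one.

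\textbf{Keywords}: Discrete gradients, Riemannian manifolds, gradient flows, variable time steps, \L ojasiewicz inequality.

\textbf{Classification}: 65K10, 65L20, 90C26, 90C56, 32B20
\end{abstract}

\section{Introduction}

Discrete gradient methods \cite{Gon,IA,MQR} reproduce the energy law of a gradient flow for every time step. Dissipation alone does not lead to a stationary point, however. The methods are not $L$-stable \cite{HL}, and a very long step may carry the iterate across a valley while removing almost no energy. One would therefore like to know how much of the freedom in the time step can be used without losing convergence.

In \cite{CEOR}, Celledoni, Eidnes, Owren and Ringholm formulate discrete Riemannian gradient (DRG) schemes for gradient flows. Their Theorem 2, which extends a Euclidean result from \cite{Grimm}, concerns a coercive $C^1$ energy on a complete manifold and steps $0<\tau_{\min}\le\tau_k\le\tau_{\max}$. It states that the gradients and the discrete gradients tend to zero, so that all accumulation points are stationary. Under the same two-sided bound, Ehrhardt et al.\ \cite{ERRS} obtain rates for convex and Polyak--\L ojasiewicz energies with Lipschitz gradient, and Riis et al.\ \cite{REQS} obtain Clarke stationarity for Itoh--Abe methods with dense search directions. Further rates, under upper bounds on the step, are given in \cite{USM} and, for geodesically convex energies, by Zhou and Sugiyama \cite{ZS}. A Lyapunov-type theorem for dissipative integrators with adaptive steps is found in \cite{Sato}.

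Convergence to a single point is usually derived from the \L ojasiewicz inequality \cite{AMA,ABS}; see \cite{BCO} for manifolds and \cite{FGP} for variable parameters. These theorems require the gradient to be bounded by a multiple of the displacement. For discrete gradient schemes they apply when the gradient is Lipschitz and the time steps are bounded above. They do not cover all subanalytic $C^1$ energies, even with a constant step.

We improve the theorem of \cite{CEOR} in two ways. First, we find all step sequences for which its conclusion holds. They are those with
\begin{equation}\label{eq:S}
\sum_k\tau_k=\infty
\qquad\text{and}\qquad
\inf_{k<l}\Big(\frac1{\tau_k}+\sum_{k<j<l}\tau_j+\frac1{\tau_l}\Big)>0 .
\end{equation}
Steps of any size are thus allowed, provided that the very long ones are separated by a fixed amount of time. Second, for subanalytic energies with $\nu$-H\"older gradient, we allow steps that tend to infinity, and we prove convergence of the whole sequence. Here the Itoh--Abe and average vector field (AVF) schemes behave differently. Table~\ref{tab:main} gives the outcome for power laws, and all its ranges are exact, endpoints included. To the best of our knowledge, the thresholds are new. Within the last column, convergence for $\nu=1$ and $-1\le\alpha\le0$ is the part covered by the standard theory.

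\begin{table}[ht]
\centering
\caption{Exact ranges of $\alpha$ for the time steps $\tau_k=(k+1)^\alpha$. The class $\cS_\nu$ consists of the coercive subanalytic energies with locally $\nu$-H\"older gradient.}
\label{tab:main}
\medskip
\begin{tabular}{l l c c}
Energies & Scheme & Gradients tend to zero & Single stationary limit\\
\hline
$C^1$ or $C^\infty$ & any DRG & $-1\le\alpha\le0$ & (not considered)\\
$\cS_\nu$ & Itoh--Abe & $-1\le\alpha\le\nu/2$ & $-1\le\alpha\le\nu-1$\\
$\cS_\nu$ & AVF & $-1\le\alpha<(1+\nu)/2$ & $-1\le\alpha<\nu$
\end{tabular}
\end{table}

After fixing notation, we describe the schemes in Section 2. Section 3 contains the convergence theorems and their main tool, a \L ojasiewicz inequality for averaged gradients. In Section 4 we construct the examples which show that the conditions are sharp, and Section 5 lists some remaining questions.

\subsection*{Notation and preliminaries}

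Throughout, $M$ is a complete, connected Riemannian manifold of dimension $n$, with metric $g$, norm $\|\cdot\|$ and distance $d$. A retraction $\phi$ is a smooth map from a neighbourhood of the zero section of $TM$ to $M$ whose restrictions $\phi_c$ to $T_cM$ satisfy $\phi_c(0)=c$ and $d\phi_c|_0=\mathrm{id}$. We write $\phi_c^{-1}$ for the local inverse.

The letters $C$ and $\kappa$ denote positive constants that may change from line to line, and $x\asymp y$ means $\kappa y\le x\le Cy$. For a function of one variable, $f[a,b]=(f(b)-f(a))/(b-a)$ and $f[a,a]=f'(a)$.

A continuous function on a real analytic manifold is subanalytic if its graph is. Its restriction to a closed ball in an analytic chart is then definable in the o-minimal structure $\R_{\mathrm{an}}$. We use the following facts about this structure, for which we refer to \cite{DM}.
\begin{itemize}
\item Sets and maps described by first-order formulas in definable data are definable. This includes derivatives and rational powers.
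\item Every definable family of nonempty sets has a definable selection.
\item A bounded definable function of $v>0$ is given, for small $v$, by a convergent Puiseux series with nonnegative exponents.
\item A continuous definable map on a compact set is H\"older continuous.
\end{itemize}

\section{The problem}

Let $V:M\to\R$ be continuously differentiable and coercive, so that its sublevel sets are compact. Let $c(u,v)$ be a centre function, $c(u,u)=u$. A DRG \cite{CEOR} is a continuous map $\dgrad V(u,v)\in T_{c}M$, with $c=c(u,v)$, such that
\[
V(v)-V(u)=g\big(\dgrad V(u,v),\phi_c^{-1}(v)-\phi_c^{-1}(u)\big),
\qquad \dgrad V(u,u)=\grad V(u).
\]
Given steps $\tau_k>0$ and times $t_k=\sum_{j<k}\tau_j$, the gradient flow $\dot u=-\grad V(u)$ is discretized by
\begin{equation}\label{eq:scheme}
h^k:=\phi_{c^k}^{-1}(u^{k+1})-\phi_{c^k}^{-1}(u^k)=-\tau_kG^k,
\qquad G^k=\dgrad V(u^k,u^{k+1}),
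\end{equation}
where $c^k=c(u^k,u^{k+1})$. A \emph{trajectory} is any infinite sequence for which \eqref{eq:scheme} is defined and satisfied. We do not assume that the implicit equation has a unique solution.

We assume that the centres stay in a compact set and that $\xi^k:=\phi_{c^k}^{-1}(u^k)$ equals $-\vartheta_kh^k$ for some $\vartheta_k\in[0,1]$. This is automatic for the choices $c^k=u^k$ and $c^k=u^{k+1}$ made in \cite[Theorem 2]{CEOR}.

Two schemes will receive special attention. Put $\hat V_k=V\circ\phi_{c^k}$. The \emph{AVF scheme} \cite{CEOR2} uses
\[
G^k=\int_0^1\nabla\hat V_k(\xi^k+\sigma h^k)\,d\sigma .
\]
For the \emph{Itoh--Abe scheme}, take an orthonormal basis $\{E_j\}$ of $T_{c^k}M$, and write $h^k=\sum_jh_jE_j$ and $\eta_j=\xi^k+\sum_{i\le j}h_iE_i$. The $j$th component of $G^k$ is $(\hat V_k(\eta_j)-\hat V_k(\eta_{j-1}))/h_j$, read as a partial derivative if $h_j=0$. As in \cite[Algorithm 1]{CEOR}, the basis may be chosen anew at every step, and we count this among the DRG schemes.

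We ask which time steps guarantee the following properties of a trajectory.
\begin{itemize}
\item[(P1)] At least one accumulation point is stationary.
\item[(P2)] $\|G^k\|\to0$ and $\|\grad V(u^k)\|\to0$, so that every accumulation point is stationary.
\item[(P3)] The sequence $u^k$ converges to a stationary point.
\end{itemize}
The conclusion of \cite[Theorem 2]{CEOR} is (P2).

\section{Convergence of the schemes}

For a given trajectory we write
\[
\gamma_k=\|G^k\|,\quad r_k=\|h^k\|,\quad V_k=V(u^k),\quad D_k=V_k-V_{k+1},\quad \Delta_k=V_k-V^*,
\]
where $V^*=\lim V_k$. The limit exists because the definition of a DRG and \eqref{eq:scheme} give
\begin{equation}\label{eq:energy}
D_k=\tau_k\gamma_k^2=\gamma_kr_k=r_k^2/\tau_k .
\end{equation}
Hence $\sum_{j\ge k}D_j=\Delta_k\to0$, and all $u^k$ and $c^k$ lie in a compact set $K$.

\begin{proposition}\label{prop:basic}
There are $\Lambda,r_0>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that $d(u^k,u^{k+1})\le\Lambda r_k$ for all $k$, and
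\begin{equation}\label{eq:omega}
\big|\gamma_k-\|\grad V(u^k)\|\big|\le\omega(r_k)\qquad\text{if }r_k\le r_0 .
\end{equation}
For the Itoh--Abe scheme and a locally $\nu$-H\"older gradient one can take $\omega(r)=Cr^\nu$.
\end{proposition}

\begin{proof}
Choose $r_0$ so that $\phi$ is smooth near the compact set of tangent vectors of norm at most $2r_0$ based in $K$. If $r_k\le r_0$, then $u^k$ and $u^{k+1}$ are within $Cr_k$ of $c^k$. If $r_k>r_0$, their distance is at most $r_k\,\mathrm{diam}(K)/r_0$. This gives $\Lambda$.

For a fixed DRG, \eqref{eq:omega} now follows from its continuity along the compact diagonal of $K\times K$. For the Itoh--Abe scheme with any basis, the mean value theorem shows that each component of $G^k$ is the corresponding partial derivative of $\hat V_k$ at a point of norm at most $2r_k$. The maps $\nabla\hat V_k$ are equicontinuous on the balls of radius $2r_0$, and uniformly $\nu$-H\"older in the H\"older case. Since $\nabla\hat V_k(0)=\grad V(c^k)$, the claims follow.
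\end{proof}

\subsection{Continuously differentiable energies}

We first show that a run of small displacements through a nonstationary accumulation point must be brief. The proof adapts a classical argument for gradient methods with vanishing steps, see \cite{BT}, and runs it in both directions of time.

\begin{proposition}\label{prop:passage}
Suppose that $u^{k_i}\to u^*$ and $\grad V(u^*)\ne0$. Let $k_i^-\le k_i\le k_i^+$, with $k_i^-\to\infty$ and $\max\{r_j:k_i^-\le j<k_i^+\}\to0$. Then $t_{k_i^+}-t_{k_i^-}\to0$.
\end{proposition}

\begin{proof}
Choose $\epsilon,\delta>0$ with $\|\grad V\|\ge2\epsilon$ on $B(u^*,3\delta)$. For large $i$ we have $d(u^{k_i},u^*)<\delta$ and $\Lambda\Delta_{k_i^-}<\epsilon\delta$, and every step $j\in[k_i^-,k_i^+)$ has $r_j\le r_0$, $\Lambda r_j<\delta$ and $\omega(r_j)\le\epsilon$.

If such a step has an endpoint in $B(u^*,2\delta)$, then $u^j\in B(u^*,3\delta)$, so $\gamma_j\ge\epsilon$. By \eqref{eq:energy}, it follows that $d(u^j,u^{j+1})\le\Lambda D_j/\epsilon$. These bounds sum to less than $\delta$. Induction forwards and backwards from $k_i$ therefore keeps all $u^j$ with $k_i^-\le j\le k_i^+$ in $B(u^*,2\delta)$. Consequently
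\[
\epsilon^2\big(t_{k_i^+}-t_{k_i^-}\big)\le\sum_{k_i^-\le j<k_i^+}\tau_j\gamma_j^2\le\Delta_{k_i^-}\to0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:C1}
Consider any trajectory of any DRG scheme.
\begin{itemize}
\item[(a)] If $\sum_k\min(\tau_k,1/\tau_k)=\infty$, then (P1) holds.
\item[(b)] If the steps satisfy \eqref{eq:S}, then (P2) holds.
\end{itemize}
\end{theorem}

\begin{proof}
(a) If (P1) fails, compactness gives $\epsilon>0$ with $\|\grad V(u^k)\|\ge2\epsilon$ for large $k$. Choose $0<\delta\le r_0$ with $\omega(\delta)\le\epsilon$. For each large $k$, either $r_k\ge\delta$ or $\gamma_k\ge\epsilon$. Thus $D_k\ge\min(\delta^2/\tau_k,\epsilon^2\tau_k)$, which contradicts $\sum D_k<\infty$.

(b) Denote the infimum in \eqref{eq:S} by $3/T$, and call a step long if $\tau_k>T$. Any two long steps $k<l$ satisfy $t_l-t_{k+1}\ge1/T$. Along the other steps, $r_k^2\le TD_k\to0$.

Suppose that $u^{k_i}\to u^*$ with $\grad V(u^*)\ne0$. If there are infinitely many long steps, let $k_i^--1$ be the last long step with index below $k_i$, and let $k_i^+$ be the first with index at least $k_i$. If there are finitely many, let $k_i^-=k_i$ and use $t_k\to\infty$ to choose $k_i^+$. In both cases we obtain, for large $i$, runs without long steps and with $t_{k_i^+}-t_{k_i^-}\ge1/T$. This contradicts Proposition~\ref{prop:passage}.

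All accumulation points are therefore stationary, and $\|\grad V(u^k)\|\to0$ by compactness. Finally, $\gamma_k^2\le D_k/T\to0$ along the long steps, and $\gamma_k\to0$ along the others by \eqref{eq:omega}.
\end{proof}

\noindent\textbf{Remark:} Condition \eqref{eq:S} holds for every bounded sequence with divergent sum. It also holds when every second step equals $1$, whatever the other steps are. It fails when $\tau_k\to\infty$. Both conditions of the theorem are shown to be necessary in Theorem~\ref{thm:nec}.

\subsection{Subanalytic energies}

From here on $M$ is a real analytic manifold. The metric and the retraction need only be smooth.

\begin{definition}
For rational $\nu\in(0,1]$, let $\cS_\nu$ be the class of coercive subanalytic $C^1$ energies whose gradient is locally $\nu$-H\"older in charts.
\end{definition}

Coercive analytic energies belong to $\cS_1$, and $|x|^{1+\nu}$ belongs to $\cS_\nu$.

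The AVF gradient can be small through cancellation, even when the gradients at both ends of the step are much larger. We therefore need an inequality for convex combinations of nearby gradients, that is, for the sets introduced by Goldstein \cite{Gold}. For $r=0$ the next result is the \L ojasiewicz inequality. Its proof follows a curve of smallest gradients, as do the proofs of that case in \cite{Kur,BDL}. The exponent $1+\nu$ of the additional term will determine the admissible time steps.

\begin{proposition}\label{prop:loj}
Let $f$ be subanalytic and $C^1$ near $\bar B(0,2)\subset\R^n$, with $f(0)=0$. Suppose that $|\nabla f(x)-\nabla f(y)|\le H|x-y|^\nu$ on this ball, where $H>0$. Then there are $\theta\in(\frac12,1)$ and $C,v_0>0$ such that
\[
f(x)\le C\big(|w|^{1/\theta}+r^{1+\nu}\big)
\]
whenever $|x|\le1$, $f(x)\le v_0$, $0\le r\le1$ and $w\in\conv\,\nabla f(\bar B(x,r))$.
\end{proposition}

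\begin{proof}
We may assume that $f$ takes a positive value on $\bar B(0,1)$. It then takes every small value $v>0$ there. Define $\rho=\rho(v)$ by $5H\rho^{1+\nu}=v$, and put
\[
\mu(v)=\min\big\{|w|:\ |x|\le1,\ f(x)=v,\ w\in\conv\,\nabla f(\bar B(x,\rho(v)))\big\}.
\]
The desired inequality is immediate if $f(x)\le5Hr^{1+\nu}$. It therefore suffices to prove that $\mu(v)\ge\kappa v^\theta$ for small $v$.

By Carath\'eodory's theorem and definable selection, there are definable functions $x,y_0,\dots,y_n$ of $v$, and convex weights $\lambda_0,\dots,\lambda_n$ depending definably on $v$, such that
\[
|x|\le1,\qquad f(x)=v,\qquad |y_i|\le\rho,\qquad
w=\sum_i\lambda_i\nabla f(x+y_i),\qquad |w|=\mu .
\]
Let a dot denote differentiation in $v$. Since $x$ is a bounded Puiseux series, $|\dot x|=O(v^{-\theta})$ for some $\theta\in(\frac12,1)$. We also note that, for a vector-valued Puiseux series $y$ and $0<b\le1$, inspection of the leading term gives
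\begin{equation}\label{eq:puiseux}
|y|\le(A+o(1))v^b\quad\Longrightarrow\quad|\dot y|\le(A+o(1))v^{b-1}.
\end{equation}

Suppose that $\mu=o(v^\theta)$. Since $\theta>\nu/(1+\nu)$, we have $\mu=o(\rho^\nu)$. On $\bar B(x,\rho)$ this yields
\[
|\nabla f|\le\mu+H(2\rho)^\nu\le(2H+o(1))\rho^\nu .
\]
Hence $|f(x+y_i)-v|\le(\frac25+o(1))v$. Applying \eqref{eq:puiseux} to this difference and to $y_i$, we find
\[
\frac{d}{dv}f(x+y_i)\ge\frac35-o(1),\qquad|\dot y_i|\le(1+o(1))\frac\rho v .
\]
Now average the first inequality with the weights $\lambda_i$ and use the chain rule:
\[
\frac35-o(1)\le\langle w,\dot x\rangle+\sum_i\lambda_i\langle\nabla f(x+y_i),\dot y_i\rangle
\le o(1)+(2H+o(1))\frac{\rho^{1+\nu}}v=\frac25+o(1).
\]
This is impossible. So $\mu$ is not $o(v^\theta)$, and its Puiseux expansion gives $\mu\ge\kappa v^\theta$.
\end{proof}

Next we transfer the inequality to the two schemes.

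\begin{proposition}\label{prop:gap}
Let $V\in\cS_\nu$. For every trajectory of the Itoh--Abe or AVF scheme there is $\theta\in(\frac12,1)$ such that, for all large $k$,
\begin{equation}\label{eq:gap}
\Delta_k\le C\big(\gamma_k^{1/\theta}+r_k^{\,p}\big),\qquad
p=\begin{cases}\nu/\theta&\text{for the Itoh--Abe scheme},\\ 1+\nu&\text{for the AVF scheme}.\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
The set of accumulation points is compact, and $V=V^*$ on it. At each of its points choose a centred analytic chart $\chi$, scaled so that Proposition~\ref{prop:loj} applies to $f=V\circ\chi^{-1}-V^*$. Finitely many of the sets $\chi^{-1}(B(0,1))$ contain all $u^k$ with $k$ large. Let $\theta$ be the largest of their exponents. It is valid in each of these charts, since the vectors $w$ are bounded.

For any fixed $r_1>0$, \eqref{eq:gap} is trivial when $r_k\ge r_1$. We may therefore assume that $r_k$ is small. For the Itoh--Abe scheme, Proposition~\ref{prop:basic} gives $\|\grad V(u^k)\|\le\gamma_k+Cr_k^\nu$, and we apply Proposition~\ref{prop:loj} with $r=0$.

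For the AVF scheme, put $\psi=\chi\circ\phi_{c^k}$ and
\[
J(\sigma)=d\psi|_{\xi^k+\sigma h^k},\qquad w(\sigma)=\nabla f\big(\psi(\xi^k+\sigma h^k)\big).
\]
Let $\bar J$ and $\bar w$ be their means over $[0,1]$. Then $\bar w\in\conv\,\nabla f(\bar B(\chi(u^k),Cr_k))$, and
\[
G^k=\int_0^1J(\sigma)^*w(\sigma)\,d\sigma
=\bar J^*\bar w+\int_0^1(J(\sigma)-\bar J)^*(w(\sigma)-\bar w)\,d\sigma .
\]
The last integral is $O(r_k^{1+\nu})$. Moreover, $\bar J=d\chi|_{c^k}+O(r_k)$ has a uniformly bounded inverse. Hence $|\bar w|\le C(\gamma_k+r_k^{1+\nu})$. Proposition~\ref{prop:loj} with $r=Cr_k$ now gives \eqref{eq:gap}, because $r_k^{(1+\nu)/\theta}\le r_k^{1+\nu}$.
\end{proof}

We can now prove the second convergence theorem. Apart from $t_k\to\infty$, it only requires an upper bound for the step in terms of the elapsed time.

\begin{theorem}\label{thm:tame}
Let $V\in\cS_\nu$, $t_k\to\infty$ and $\tau_k=O(t_k^\beta)$, where $\beta\in\R$.
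\begin{itemize}
\item[(a)] Every Itoh--Abe trajectory satisfies (P2) if $\beta\le\nu/(2+\nu)$, and (P3) if $\beta\le1-1/\nu$.
\item[(b)] Every AVF trajectory satisfies (P2) if $\beta<(1+\nu)/(3+\nu)$, and (P3) if $\beta<\nu/(1+\nu)$. For $\nu=1$, both conclusions hold as soon as $\tau_k=o(\sqrt{t_k})$.
\end{itemize}
Whenever (P3) is asserted, $\sum_kd(u^k,u^{k+1})<\infty$, and there is $a>1$ such that the limit $u^*$ satisfies
\[
V(u^k)-V(u^*)=O(t_k^{-a}),\qquad d(u^k,u^*)=O\big(t_k^{-(a-1)/2}\big).
\]
\end{theorem}

\begin{proof}
Take $\theta$ and $p\le2$ from Proposition~\ref{prop:gap}. If $p<2$, then $\beta<\frac12$ in all cases considered, and we put
\[
a=\min\Big\{\frac1{2\theta-1},\ \frac{(1-2\beta)p}{2-p}\Big\}.
\]
If $p=2$, then $\tau_k^2=o(t_k)$, and we put $a=1/(2\theta-1)$. We claim that $\Delta_k=O(t_k^{-a})$.

Let $k$ be large, so that $t_k\ge\max(1,\tau_k)$. By \eqref{eq:gap}, either $\gamma_k\ge\kappa\Delta_k^\theta$ or $r_k\ge\kappa\Delta_k^{1/p}$. With \eqref{eq:energy}, this gives
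\[
D_k\ge\tau_k\Delta_k\cdot\kappa\min\big\{\Delta_k^{2\theta-1},\ \Delta_k^{2/p-1}\tau_k^{-2}\big\}.
\]
Suppose that $t_k^a\Delta_k\ge E$. The first entry of the minimum is then at least $E^{2\theta-1}/t_k$. If $p<2$, the second is at least $\kappa E^{2/p-1}/t_k$. If $p=2$, it exceeds any given multiple of $1/t_k$ for large $k$. So for a large enough constant $E$ we get $D_k\ge a\tau_k\Delta_k/t_k$, and
\[
\Delta_{k+1}\le\Big(1-a\frac{\tau_k}{t_k}\Big)\Delta_k\le\Big(\frac{t_k}{t_{k+1}}\Big)^a\Delta_k .
\]
If instead $t_k^a\Delta_k<E$, then $t_{k+1}^a\Delta_{k+1}\le2^aE$. Thus $t_k^a\Delta_k$ is bounded, as claimed.

If $a>\beta$, then $r_k^2=\tau_kD_k\le\tau_k\Delta_k\to0$. Since $t_k\to\infty$, Proposition~\ref{prop:passage} excludes nonstationary accumulation points. Then (P2) follows from compactness and \eqref{eq:omega}.

If $a>1$, consider the indices with $2^m\le t_k<2^{m+1}$, for large $m$. Their steps sum to at most $2^{m+2}$. By the Cauchy--Schwarz inequality, the sums over these indices satisfy
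\[
\sum r_k\le\Big(\sum\tau_k\Big)^{1/2}\Big(\sum D_k\Big)^{1/2}\le C\,2^{-m(a-1)/2}.
\]
Summing over $m$ gives finite length and the rate for $d(u^k,u^*)$. It also gives $r_k\to0$, so (P2) holds and the limit is stationary.

It remains to compare exponents. For $p=2$ we have $a>1$. For $p<2$,
\[
a>\beta\iff\beta<\frac p{2+p},\qquad\qquad a>1\iff\beta<1-\frac1p .
\]
Inserting $p=1+\nu$ proves (b). For the Itoh--Abe scheme $p>\nu$, which proves (a) including the endpoints.
\end{proof}

\noindent\textbf{Remark:} The proof uses the H\"older condition only near $K$, where every subanalytic $C^1$ energy satisfies it for some $\nu>0$. Take $\beta=0$ in (b). Under the hypotheses of \cite[Theorem 2]{CEOR}, the AVF iterates then converge to a single stationary point whenever $V$ is subanalytic, with no further smoothness.

\medskip
\noindent\textbf{Remark:} The question of a step size rule that accelerates convergence is raised in \cite[Section 5]{CEOR}. The rule $\tau_k=(k+1)/\log(k+2)$ has $t_k\asymp k^2/\log k$ and $\tau_k=o(\sqrt{t_k})$. With it, the AVF scheme satisfies $V(u^k)-V(u^*)=o(k^{-2})$ for every $V\in\cS_1$, convex or not. This rate counts time steps and does not include the cost of solving the implicit equations.

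\section{Counterexamples}

We now show that the conditions above cannot be relaxed. All manifolds in this section are flat, and $c^k=u^k$. The retraction is the exponential map, except in Section~\ref{sec:avf}.

\subsection{Energies on the line}

On $M=\R$ there is only one DRG, and every scheme reads $u^{k+1}-u^k=-\tau_kV[u^k,u^{k+1}]$. A step may rest at a stationary point, and it may go from $x$ to $y\ne x$ exactly when
\begin{equation}\label{eq:line}
V(x)-V(y)=(y-x)^2/\tau_k .
\end{equation}

\begin{theorem}\label{thm:nec}
Let $(\tau_k)$ be any positive sequence.
\begin{itemize}
\item[(a)] If $\sum_k\min(\tau_k,1/\tau_k)<\infty$, then (P1) fails for a trajectory of a coercive quadratic energy on $\R$.
\item[(b)] If \eqref{eq:S} fails, then some trajectory of a coercive $C^\infty$ energy on $\R$ has a nonstationary accumulation point.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $V=\lambda x^2$ with $\lambda>0$ and $\lambda\tau_k\ne1$ for all $k$, and let $u^0\neq0$. Each step multiplies $|u^k|$ by $|1-\lambda\tau_k|/(1+\lambda\tau_k)$. This factor is positive and differs from $1$ by at most $2\min(\lambda\tau_k,1/(\lambda\tau_k))$. So $|u^k|$ has a positive limit.

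(b) If $\sum\tau_k<\infty$, use (a). Otherwise the infimum in \eqref{eq:S} is zero. Since a sufficiently small value of $1/\tau_k$ forces $k$ to be large, there are $k_1<l_1<k_2<l_2<\dots$ with
\[
e_i:=\frac1{\tau_{k_i}}+\sum_{k_i<j<l_i}\tau_j+\frac1{\tau_{l_i}}\le\frac{2^{-i^2}}{100}.
\]
Put $z_i=2+2^{-i}$ and $v_1=0$. Given $v_i\in[-\frac12,0]$, the intermediate value theorem provides $x_i\in[v_i-16/\tau_{k_i},v_i]$ with $v_i-x_i=(z_i-x_i)^2/\tau_{k_i}$. Define
\[
y_i=x_i-\sum_{k_i<j<l_i}\tau_j,\qquad v_{i+1}=y_i-\frac{(z_{i+1}-y_i)^2}{\tau_{l_i}} .
\]
Then $0<v_i-v_{i+1}\le16e_i$. Hence all $v_i,x_i,y_i$ stay in $[-\frac12,0]$ and have a common limit $v_\infty$.

Let $\zeta$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set $V(x)=x$ on $[-1,1]$, and
\[
V(x)=v_\infty+\sum_{i\ge1}(v_i-v_{i+1})\,\zeta\big(2^{i+1}(x-z_{i+1})\big)\qquad\text{on }[2,3].
\]
The series converges uniformly on $\R$ with all derivatives, so $V$ extends to a smooth coercive function. We have $V(z_i)=v_i$ and $V'(z_i)=0$.

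By \eqref{eq:line}, the following is a trajectory from $u^0=z_1$. It rests at $z_i$ until step $k_i$ and then jumps to $x_i$. It moves to $y_i$ by the steps $u^{j+1}=u^j-\tau_j$, and jumps to $z_{i+1}$ in step $l_i$. This trajectory accumulates at $v_\infty$, where $V'=1$.
\end{proof}

The remaining examples lie in $\cS_\nu$ and use the steps $\tau_k=\lambda(k+1)^\alpha$ with a large constant $\lambda$. This is no restriction, since a trajectory of $V$ with these steps is a trajectory of $\lambda V$ with steps $(k+1)^\alpha$. Two of the examples use the following excursion.

\begin{proposition}\label{prop:jump}
Let $W\in C^1(\R)$ satisfy $W(0)=W(1)=0$ and $W'(1)\ne0$. Let $x$ be close enough to $0$, and let $\tau'\ge\tau>0$ with $\tau W(x)>8$. Then there are $x'$ and $x''$ with
\[
W(x)-W(x')=\frac{(x'-x)^2}{\tau},\qquad W(x')-W(x'')=\frac{(x''-x')^2}{\tau'} .
\]
Here $x'\to1$ as $x\to0$, the point $x''$ lies strictly between $0$ and $x$, and $W(x'')\ge W(x)-8/\tau$.
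\end{proposition}

\begin{proof}
As $x\to0$, both $W(x)$ and $1/\tau$ tend to zero. Since $W$ changes sign at $1$, the first equation has a root $x'\to1$. All distances involved are at most $2$. The function $y\mapsto W(y)+(y-x')^2/\tau'-W(x')$ is positive at $x$ and is at most $8/\tau-W(x)<0$ at $0$. This gives $x''$, and each of the two steps lowers $W$ by at most $4/\tau$.
\end{proof}

\begin{proposition}\label{prop:line}
If $(1+\nu)/2\le\alpha\le1$, then some trajectory of an energy in $\cS_\nu$ on $\R$ has a nonstationary accumulation point.
\end{proposition}

\begin{proof}
Since $\cS_1\subset\cS_\nu$, we may take $\nu=1$ if $\alpha=1$. Let $V=|x|^{1+\nu}(1-x^2)(2-x^2)$ and $q=2/(1+\nu)$. For small $x\ne0$ and large $\lambda$, the equation $V(x)-V(y)=(|x|+y)^2/\tau_k$ has a root $y\in[|x|/2,|x|]$, by the intermediate value theorem. As $V$ is even, $x\mapsto-\mathrm{sign}(x)\,y$ is a valid step.

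Continue with such steps from any index. Then $D_k\asymp V_k^q/\tau_k$ and $V_{k+1}\asymp V_k$. Since $\sum1/\tau_k=\infty$, we have $u^k\to0$.

If $\alpha<1$, then $q>1$ and $V_{k+1}^{1-q}-V_k^{1-q}\le C/\tau_k$. Hence $\limsup k^{\alpha-1}V_k^{1-q}\le C/\lambda$, with $C$ independent of $\lambda$ and of the starting data. Since $q\alpha\ge1$, it follows that
\[
\liminf_{k\to\infty}\tau_kV_k\ge\lambda(\lambda/C)^{1/(q-1)} .
\]
If $\alpha=\nu=1$, then $V_{k+1}\ge(1-C/\tau_k)V_k$, which gives $V_k\ge\kappa k^{-1/2}$ for large $\lambda$.

In both cases we can fix $\lambda$ so that eventually $\tau_kV_k>8$, from any small nonzero starting point and any starting index. We may then make the excursion of Proposition~\ref{prop:jump} and resume the steps above. Repeating this from points tending to $0$ produces the accumulation point $1$, where $V'\ne0$.
\end{proof}

\subsection{Drift of the AVF scheme}\label{sec:avf}

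In the rest of the paper, $Q(s)=|s|^{1+\nu}$.

\begin{proposition}\label{prop:avf}
Let $\nu\le\alpha<1$. On $M=\R\times(\R/\mathbb Z)$, take $V(s,w)=Q(s)$ and the retraction $\phi_{(s,w)}(a,b)=(s+ae^b,w+b)$, $|b|<\frac12$. Then some AVF trajectory accumulates at every point of the circle $s=0$.
\end{proposition}

\begin{proof}
For $s\ne0$, write the step as $h^k=(-As,b)$. The AVF equations become
\[
I_0(A,b)=\frac{|s|^{1-\nu}}{\tau_k}A,\qquad b=\tau_kV_k\,A\,I_1(A,b),
\]
where
\[
I_j(A,b)=\int_0^1\sigma^je^{\sigma b}\,Q'(1-\sigma Ae^{\sigma b})\,d\sigma .
\]
The function $I_0(A,0)=(1-Q(1-A))/A$ changes sign at $A=2$. Also,
\[
I_1(2,0)=\int_0^1(\sigma-\tfrac12)Q'(1-2\sigma)\,d\sigma<0 .
\]
Fix a small closed rectangle around $(2,0)$ on which $I_1<0$ and $|1-Ae^b|\ge\frac12$, and such that $I_0$ has strictly opposite signs on the two sides where $A$ is constant. If $|s|^{1-\nu}/\tau_k$ and $\tau_kV_k$ are small enough, the residual of each equation has opposite signs on one pair of opposite sides. The Poincar\'e--Miranda theorem then gives a solution in the rectangle. With $q=2/(1+\nu)>1$, this solution satisfies
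\begin{equation}\label{eq:avfdrift}
-b\asymp\tau_kV_k,\qquad V_{k+1}\ge V_k/4,\qquad D_k\asymp V_k^q/\tau_k+\tau_kV_k^2 .
\end{equation}
In particular $1/V_{k+1}-1/V_k\ge\kappa\tau_k$, so $\tau_kV_k\le\tau_k/(V_0^{-1}+\kappa t_k)$. Choose $\lambda$ large and then $V_0>0$ small. Since $\tau_k/t_k\to0$, both smallness conditions hold for all $k$ by induction. Moreover $V_k\to0$ and $\tau_kV_k\to0$.

Suppose that $\sum\tau_kV_k<\infty$. From \eqref{eq:avfdrift} we get
\[
V_{k+1}^{1-q}\le(1+C\tau_kV_k)V_k^{1-q}+C/\tau_k ,
\]
and so $V_k^{1-q}=O(k^{1-\alpha})$. This yields $\tau_kV_k\ge\kappa k^{\alpha-(1-\alpha)(1+\nu)/(1-\nu)}$. The exponent is at least $-1$ because $\alpha\ge\nu$, a contradiction. Hence the increments $b$ are negative, tend to zero and have infinite sum, while $s\to0$.
\end{proof}

\subsection{Drift of the Itoh--Abe scheme}

On a steep valley, each coordinate update of the Itoh--Abe scheme is close to a reflection. For quadratic energies this is visible in its equivalence with over-relaxation \cite{MSZ}. We combine three such reflections into a translation along the valley. An earlier example of nonconvergence, for exact coordinate minimization, is due to Powell \cite{Pow}.

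Let $M=\R^3/\mathbb Z(1,-2,1)$ and
\begin{equation}\label{eq:cyl}
V=Q(s)+P(z),\qquad s=x_1+x_2+x_3,\qquad z=x_1-x_3 .
\end{equation}
Here $P(z)=z^m$ or $P(z)=z^m(1-z)(2-z)$, with $m\ge4$ even. Then $V\in\cS_\nu$. For small $z>0$ put $\ell=\ell(z)=P'(z)^{1/\nu}$, and note that $\ell/z\to0$ as $z\to0$.

We will need the estimate
\begin{equation}\label{eq:Q}
|Q[a,b]-Q[a,b']|\asymp\max(|a|,|b|,|b'|)^{\nu-1}\,|b-b'|\qquad(b\neq b'),
\end{equation}
whose constants depend only on $\nu$. To see it, scale the maximum to $1$ and write the difference as $\int_{b'}^b\int_0^1\sigma Q''(a+\sigma(y-a))\,d\sigma\,dy$. The lower bound follows from $Q''\ge\nu$ on $[-1,1]\setminus\{0\}$. The upper bound is trivial if $|b-b'|\ge\frac12$. Otherwise $\max(|a|,|y|)\ge\frac12$ throughout, and the inner integral is bounded. Indeed, if $|y-a|\le\frac14$ the argument of $Q''$ stays away from $0$, and if $|y-a|>\frac14$ we use that $Q''$ is integrable.

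\begin{proposition}\label{prop:sweep}
There are $B,\epsilon_0,\kappa,C>0$ with the following property. Suppose that
\begin{equation}\label{eq:cone}
0<z\le\epsilon_0,\qquad|s|\le4B\ell,\qquad\epsilon:=\ell^{1-\nu}/\tau\le\epsilon_0 .
\end{equation}
Then the Itoh--Abe step for \eqref{eq:cyl}, in the standard basis and with time step $\tau$, has a solution $h$ whose new values $s',z'$ satisfy $|z'-z|\le z/2$ and
\[
h_2+h_3\ge\kappa\ell,\qquad\|h\|\le C\ell,\qquad
\frac{|s'|}{\ell(z')}\le\max\Big\{\frac{|s|}{\ell(z)},\,2B\Big\}.
\]
\end{proposition}

\begin{proof}
Write $s=\ell S_0$, $h_j=\ell A_j$ and $S_j=S_{j-1}+A_j$. Put $\pi(y)=\ell^{-1-\nu}(P(z+\ell y)-P(z))$. The three scalar equations of the step are
\begin{align}
Q[S_0,S_1]+\pi[0,A_1]+\epsilon A_1&=0,\label{eq:1}\\
Q[S_1,S_2]+\epsilon A_2&=0,\label{eq:2}\\
Q[S_2,S_3]-\pi[A_1,A_1-A_3]+\epsilon A_3&=0.\label{eq:3}
\end{align}
Below, $o(1)$ refers to $(z,\epsilon)\to0$, uniformly for $S_0$ in any fixed bounded set. We have $\pi'(0)=1$, and $\pi''=O(\ell/z)=o(1)$ on bounded sets.

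The function $Q[a,b]$ is continuous and symmetric, it is an increasing bijection of $\R$ in each variable, and $Q[-a,-b]=-Q[a,b]$. Let $R=R(S_0)$ be the root of $Q[S_0,R]=-1$. It depends continuously on $S_0$, and $R<-S_0$ because $Q[S_0,-S_0]=0$.

In the limit $\pi(y)=y$, $\epsilon=0$, each equation is strictly increasing in its unknown, and the solution is $(S_1,S_2,S_3)=(R,-R,-S_0)$. Applying the intermediate value theorem to the three equations in turn, we obtain a solution with
\[
(S_1,S_2,S_3)=(R,-R,-S_0)+o(1).
\]
In particular, $A=(A_1,A_2,A_3)$ is bounded and $A_2+A_3=-R-S_0+o(1)$. Once $B$ is fixed, this proves the first two displayed claims and the bound on $|z'-z|$.

For the last claim, let $N=\max(|S_0|,|R|)$. It is bounded away from zero, since $1=|Q[S_0,R]|\le2N^\nu$. Until $B$ has been chosen, all constants depend only on $\nu$. We have $|A|\asymp N$. Comparing \eqref{eq:2} with $Q[S_1,-S_1]=0$ and using \eqref{eq:Q} gives
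\[
|S_1+S_2|\le C\epsilon N^{2-\nu}.
\]
The sum of \eqref{eq:1} and \eqref{eq:3} can be written as
\begin{align*}
Q[S_2,S_3]-Q[S_2,-S_0]={}&\big(Q[-S_1,-S_0]-Q[S_2,-S_0]\big)\\
&+\big(\pi[A_1,A_1-A_3]-\pi[A_1,0]\big)-\epsilon(A_1+A_3).
\end{align*}
Apply \eqref{eq:Q} on both sides, noting that $\max(|S_0|,|S_1|,|S_2|)=N+o(1)$. We get
\[
\kappa N^{\nu-1}|S_0+S_3|\le C\epsilon N+o(1)\,|A_1-A_3| .
\]
Since $A_1-A_3=(S_1+S_2)-(S_0+S_3)$, the last term can be absorbed. Thus $|A_1-A_3|\le C\epsilon N^{2-\nu}$. The energy law \eqref{eq:energy} now gives
\[
Q(S_3)-Q(S_0)=-\epsilon|A|^2-\pi(A_1-A_3)\le-\epsilon\big(\kappa N^2-CN^{2-\nu}\big).
\]

Fix $B\ge1$ so that the bracket is at least $1$ for $N\ge B$, and restrict to $|S_0|\le4B$. From $z'-z=\ell(A_1-A_3)=O(\epsilon\ell)$ we obtain
\[
\frac{|s'|}{\ell(z')}=|S_3|\frac{\ell(z)}{\ell(z')}=|S_3|\big(1+O(\epsilon\ell/z)\big)=|S_3|+o(1)\,\epsilon .
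\]
If $|S_0|\ge B$, then $|S_3|\le|S_0|-\kappa\epsilon$, so the right side is at most $|S_0|$. If $|S_0|\le B$, it is at most $B+o(1)\le2B$. Taking $\epsilon_0$ small completes the proof.
\end{proof}

\begin{proposition}\label{prop:IA}
Consider the Itoh--Abe scheme for \eqref{eq:cyl}, with $m$ large enough.
\begin{itemize}
\item[(a)] If $\nu-1<\alpha<1$ and $P=z^m$, then some trajectory in the standard basis accumulates at every point of the circle $s=z=0$.
\item[(b)] If $\nu/2<\alpha<1$ and $P=z^m(1-z)(2-z)$, then some trajectory using two fixed bases has a nonstationary accumulation point.
\end{itemize}
\end{proposition}

\begin{proof}
Decrease $\epsilon_0$ so that $P$ is increasing and $\ell\le1$ on $(0,2\epsilon_0]$. Take $\lambda=1/\epsilon_0$, start with $s=0$ and a small $z=z^0>0$, and use the steps of Proposition~\ref{prop:sweep}. The bound $|s|\le2B\ell$ is preserved. So is $0<z\le z^0$, because $P(z)\le V_k\le P(z^0)$.

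Put $p=\nu m/(m-1)\in(\nu,2)$, which tends to $\nu$ as $m\to\infty$. While \eqref{eq:cone} holds, $Q(s)=O(\ell P'(z))=O(\ell/z)P(z)$. Hence $V_k\asymp P(z)\asymp\ell_k^p$, $V_{k+1}\asymp V_k$ and $D_k\asymp\ell_k^2/\tau_k$. It follows that $V_{k+1}^{1-2/p}-V_k^{1-2/p}\asymp1/\tau_k$, and so
\begin{equation}\label{eq:ell}
\ell_k^{\,p-2}\asymp\ell_0^{\,p-2}+k^{1-\alpha},
\end{equation}
with constants independent of $z^0$.

We check that the last condition in \eqref{eq:cone} persists. For $\alpha\ge0$ this follows from $\tau_k\ge\lambda$. For $\nu-1<\alpha<0$ we have $\nu<1$, and \eqref{eq:ell} gives
\[
\ell_k^{1-\nu}/\tau_k\le C(k+1)^{-\alpha}\min\big\{\ell_0,\ k^{-(1-\alpha)/(2-\nu)}\big\}^{1-\nu}.
\]
The right side is $O(k^{-(\alpha+1-\nu)/(2-\nu)})$ uniformly in $\ell_0$, and it tends to zero with $\ell_0$ for each fixed $k$. It is therefore at most $\epsilon_0$ for all $k$ if $z^0$ is small. By induction, \eqref{eq:cone} and \eqref{eq:ell} hold for all $k$.

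(a) Choose $m$ with $p-1<\alpha$. Then $\ell_k\asymp k^{-(1-\alpha)/(2-p)}$ tends to zero and is not summable. On the covering space $\R^3$, the quantity $x_2+x_3$ thus increases to infinity with increments tending to zero, while $s,z\to0$. Since $x_2+x_3$ modulo $1$ is a coordinate on the circle $s=z=0$, the claim follows.

(b) Choose $m$ with $p<2\alpha$. Along the steps above, $\tau_kP(z)\asymp k^{(2\alpha-p)/(2-p)}\to\infty$. The same is true if they are restarted at any index, from any point satisfying \eqref{eq:cone} and $V\le P(z^0)$. At a late index $k$, take two steps in the basis
\[
(1,0,-1)/\sqrt2,\qquad(1,1,1)/\sqrt3,\qquad(1,-2,1)/\sqrt6 .
\]
The coordinate equations now decouple. The third increment is zero. The second equation is monotone and has a solution, which does not increase $Q(s)$. The first is $P(z)-P(z')=(z'-z)^2/(2\tau_k)$.

By Proposition~\ref{prop:jump}, with $\tau=2\tau_k$ and $\tau'=2\tau_{k+1}$, the variable $z$ can visit a point $z'=1+o(1)$ and return to $z''\in(0,z)$, where $P(z'')=(1-o(1))P(z)$. Both steps are shorter than the injectivity radius $\sqrt6/2$. The excursion multiplies $|s|/\ell$ by at most $1+o(1)$.

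Make the $i$th excursion so late that this factor is at most $2^{2^{-i}}$ and $|z'-1|\le1/i$. Then $|s|\le4B\ell$ holds between excursions, and the construction continues indefinitely. The trajectory has an accumulation point with $z=1$, where $P'(1)\ne0$.
\end{proof}

\noindent\textbf{Remark:} In (a) the energy is geodesically convex and each coordinate equation has exactly one root. For $\nu<1$ the example includes constant steps, so all hypotheses of \cite[Theorem 2]{CEOR} hold, and still the iterates do not converge.

\subsection{Exact ranges for power laws}

We can now justify Table~\ref{tab:main}. Its first row follows from Theorems~\ref{thm:C1} and~\ref{thm:nec}, since $(k+1)^\alpha$ satisfies \eqref{eq:S} exactly when $-1\le\alpha\le0$. For the other rows, we say that a scheme \emph{guarantees} a property on $\cS_\nu$ if it holds for every trajectory, for every choice of $M$, retraction, centres, bases and $V\in\cS_\nu$ allowed above.

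\begin{theorem}\label{thm:power}
Let $\tau_k=(k+1)^\alpha$, and let $\nu\in(0,1]$ be rational.
\begin{itemize}
\item[(a)] The Itoh--Abe scheme guarantees (P2) on $\cS_\nu$ if and only if $-1\le\alpha\le\nu/2$. It guarantees (P3) if and only if $-1\le\alpha\le\nu-1$.
\item[(b)] The AVF scheme guarantees (P2) on $\cS_\nu$ if and only if $-1\le\alpha<(1+\nu)/2$. It guarantees (P3) if and only if $-1\le\alpha<\nu$.
\end{itemize}
\end{theorem}

\begin{proof}
For $\alpha>-1$ we have $t_k\to\infty$ and $\tau_k\asymp t_k^\beta$ with $\beta=\alpha/(1+\alpha)$. For $\alpha=-1$ we have $t_k\to\infty$ and $\tau_k=O(t_k^\beta)$ for every real $\beta$. Theorem~\ref{thm:tame} gives sufficiency in all four ranges.

For $|\alpha|>1$, both properties fail for both schemes by Theorem~\ref{thm:nec}(a). For $\alpha=1$ they fail by Proposition~\ref{prop:line}. The remaining values outside the ranges are excluded by Proposition~\ref{prop:IA} for the Itoh--Abe scheme, and by Propositions~\ref{prop:line} and~\ref{prop:avf} for the AVF scheme.
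\end{proof}

\noindent\textbf{Remark:} For $\alpha=1$ we have $\tau_k\asymp\sqrt{t_k}$, and the energy in Proposition~\ref{prop:line} is a polynomial. So $o(\sqrt{t_k})$ cannot be replaced by $O(\sqrt{t_k})$ in Theorem~\ref{thm:tame}(b), even for analytic energies.

\section{Conclusion and outlook}

The conclusion of the convergence theorem in \cite{CEOR} is guaranteed for exactly those time steps that satisfy \eqref{eq:S}. For subanalytic energies, the admissible growth of the steps depends on the H\"older exponent of the gradient and on the discrete gradient. For convergence to a single point, the threshold exponent of the AVF scheme exceeds that of the Itoh--Abe scheme by one.

Some of our examples use freedom that an implementation may give up. The excursions to nonstationary points select a distant root of the implicit equation, Proposition~\ref{prop:IA}(b) changes basis, and Proposition~\ref{prop:avf} uses a retraction other than the exponential map. We do not know the exact ranges when these choices are restricted. It also remains to characterize all step sequences that guarantee (P2) or (P3) on $\cS_\nu$, as \eqref{eq:S} does for (P2) on $C^1$ energies.

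\end{document}
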